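\documentclass{amsart}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diff}{\,\textnormal{d}}
\newcommand{\lest}{\le_{\mathrm{st}}}

\title[Eventual Domination of Random Walks]{Coupling, Hellinger Distance, and Spitzer's Criterion for Eventual Domination of Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60G50, 60E15, 60F15, 60G30}
\keywords{coupling, eventual domination, Hellinger distance, invariance principle, random walk, Spitzer's criterion}

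\begin{document}

\begin{abstract}
When can two random walks be coupled so that one eventually stays above the other? If one walk is identically zero, the answer is Spitzer's classical series. We give a necessary and sufficient condition for arbitrary step distributions, and we extend Spitzer's series to two walks. Let $h_n$ be a one-sided squared Hellinger distance between the positions at time $n$. With no moment assumptions, the coupling exists if $\sum h_n^p/n<\infty$ for some $p<1/2$, and only if $\sum h_n/n<\infty$. The latter condition is exact when either walk has finite variance, but not in general. For centered walks of finite variance it becomes an explicit integral test, which is symmetric in the two walks.

The main tool is an interpolation theorem, valid for all random walks, by which eventual domination along a sparse sequence of times can be upgraded to eventual domination at all times.
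\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

To \textit{couple} two stochastic processes is to build versions of both on one probability space, usually so that a comparison of their laws becomes a comparison of their paths. The best understood comparison is eventual equality. Two laws on $\R^\N$ can be coupled so that the paths coincide from some random time onward exactly when they agree on the tail $\sigma$-algebra \cite{Goldstein}. For random walks, a long line of work has turned this abstract condition into conditions on the steps; see \cite{Thorisson,Murphy}.

Jaffe and Raban \cite{JaffeRaban} recently studied the one-sided analogue. For $x,y\in\R^\N$, write $x\preceq y$ if $x_n\le y_n$ for all but finitely many $n$. This is the preorder of \textit{eventual domination}. For laws $\mu,\nu$ on $\R^\N$, consider the following statements:
\begin{itemize}
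\item[(i)] Every Borel set $A$ which is increasing for $\preceq$ satisfies $\mu(A)\le\nu(A)$.
\item[(ii)] Under some coupling of $\mu$ and $\nu$, we have $x\preceq y$ almost surely.
\end{itemize}
We abbreviate (ii) as $\mu\preceq\nu$. For closed orders the corresponding statements are equivalent by Strassen's theorem \cite{Strassen}. Jaffe and Raban show that (i) yields couplings under which $x\preceq y$ has probability arbitrarily close to one, but that it need not yield (ii).

\subsection{Problem Statement}

We consider the most basic processes for which the question arises. Let $X,Y$ be real random variables, and let $S_n=X_1+\cdots+X_n$ and $T_n=Y_1+\cdots+Y_n$ be random walks whose steps are distributed as $X$ and $Y$. From now on $\mu,\nu$ denote their laws. When is $\mu\preceq\nu$?

For random walks, (i) and (ii) are in fact equivalent, by \cite{JaffeRaban} and Lemma~\ref{lem:glue} below. This does not settle the question, since (i) quantifies over all increasing tail events. We want a criterion in terms of finite-dimensional distributions, and preferably in terms of the laws of $S_n$ and $T_n$ alone.

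One case is classical. By Spitzer's theorem \cite[Theorem~4.1]{Spitzer},
\begin{equation}\label{eqn:Spitzer}
S_n\le0\text{ eventually, almost surely}\quad\Longleftrightarrow\quad\sum_{n\ge1}\frac{\P(S_n>0)}{n}<\infty,
\end{equation}
which is the answer for $Y=0$. Applied to $S-T$, it also decides whether any given step-by-step coupling works. But such couplings are not enough. If $X$ and $Y$ have the same finite mean and different laws, then $S-T$ oscillates under every one of them, whereas we will see that $\mu\preceq\nu$ often holds.

To replace $\P(S_n>0)$, we measure the failure of the usual stochastic order $\lest$ as follows. For probability measures $\alpha,\beta$ on $\R^d$ with its coordinatewise order, put
\begin{equation}\label{eqn:h}
h(\alpha,\beta):=\sup_f\left(1-\frac12\int e^{-f}\diff\alpha-\frac12\int e^{f}\diff\beta\right),
\end{equation}
where $f$ ranges over bounded non-decreasing Borel functions. Without the monotonicity constraint, this would be the squared Hellinger distance $H^2(\alpha,\beta)=1-\int\sqrt{\diff\alpha\diff\beta}$. With it, $h(\alpha,\beta)$ is the least value of $H^2(\beta',\beta)$ among laws $\beta'$ with $\alpha\lest\beta'$ (Lemma~\ref{lem:dual}). We write $h(Z,Z')$ and $H(Z,Z')$ when the arguments are the laws of $Z$ and $Z'$, and we set
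\[
h_n:=h(S_n,T_n).
\]

\subsection{Main Results}

Our first result is a version of \eqref{eqn:Spitzer} for two walks.

\begin{theorem}\label{thm:main}
Let $X,Y$ be arbitrary real random variables.
\begin{itemize}
\item[(a)] If $\mu\preceq\nu$, then $\sum_n h_n/n<\infty$.
\item[(b)] If $\sum_n h_n^p/n<\infty$ for some $0<p<1/2$, then $\mu\preceq\nu$.
\item[(c)] If at least one of $X,Y$ has finite variance, then $\mu\preceq\nu$ if and only if $\sum_n h_n/n<\infty$.
\end{itemize}
Without the variance assumption, the equivalence in \textnormal{(c)} can fail.
\end{theorem}

In the setting of (c), the limiting behavior of $S_n/n$ and $T_n/n$ decides the question unless the two means are finite and equal. In that case the series can be evaluated. Write $v_X(t):=\E[X^2;|X|\le t]$.

\begin{theorem}\label{thm:test}
Suppose that $\E X=\E Y=0$ and that at least one of $X,Y$ has finite variance. Then $\mu\preceq\nu$ if and only if
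\begin{equation}\label{eqn:test}
\int_1^\infty\big(v_X(t)-v_Y(t)\big)^2\,\frac{\diff t}{t}<\infty.
\end{equation}
In particular, $\mu\preceq\nu$ if and only if $\nu\preceq\mu$.
\end{theorem}

For general walks we obtain an exact criterion by replacing single times with windows. Let $r_k:=2^{k^2}$ and $J_k:=[r_{k-1},r_{k+1}]\cap\N$, and put
\[
w_k:=h\big((S_n)_{n\in J_k},(T_n)_{n\in J_k}\big).
\]

\begin{theorem}\label{thm:window}
For arbitrary $X,Y$, we have $\mu\preceq\nu$ if and only if $\sum_k w_k<\infty$.
\end{theorem}

The necessity statements are proved by adding up many weak monotone tests into one strong test. For sufficiency, it is not hard to couple the walks along a sparse set of times. The difficulty is to control them in between, with no information about their jumps. The next result does this. Throughout, $I_k:=(2^k,2^{k+1}]\cap\N$.

\begin{theorem}\label{thm:interp}
Let $0=t_0<t_1<\cdots$ be integers, and let $2^k\theta_k$ be the greatest length of an interval $[t_j,t_{j+1}]$ that meets $I_k$. Suppose that $\sum_k\theta_k^\kappa<\infty$ for some $0<\kappa<1$. If two random walks can be coupled so that almost surely $S_{t_j}\le T_{t_j}$ for all large $j$, then $\mu\preceq\nu$.
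\end{theorem}

For instance, one may use the times $\lfloor\exp(j^\gamma)\rfloor$ for any $0<\gamma<1/2$. The proof moves large upward jumps slightly earlier and large downward jumps slightly later, and tilts other steps to cover the remaining fluctuations. The Hellinger cost of these operations is bounded uniformly over all step distributions.

Several ingredients have antecedents. Hellinger distances to convex sets of measures are standard in testing theory \cite{LeCam}, and \eqref{eqn:corr} is a crude form of an inequality of Dembo, Kagan, and Shepp \cite{DKS}. The use of absolute continuity and a zero--one law to produce couplings follows Jaffe \cite{Jaffe}. Under a moment of order greater than two, the sufficiency in Theorem~\ref{thm:test} could be obtained in that way from strong approximation \cite{KMT} and the Cameron--Martin theorem. The point of the theorem is the exact threshold, which lies below all such moments. Truncated variances play a similar role in \cite{FKK,Major}, and independent one-sided random translations, which we use for rare jumps, are studied in \cite{SatoTamashiro}.

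Two questions remain open. We do not know the best exponent in Theorem~\ref{thm:main}(b), nor whether the equivalence in (c) holds for all symmetric steps or all non-negative steps.

Section~\ref{sec:examples} gives examples. Section~\ref{sec:general} treats arbitrary walks, Section~\ref{sec:variance} treats finite variance, and Section~\ref{sec:counter} contains the counterexample.

\section{Examples of Eventual Domination for Random Walks}\label{sec:examples}

\begin{example}[Spitzer's series]
If $Y=0$, then Lemma~\ref{lem:dual} gives $h_n=1-\sqrt{\P(S_n\le0)}$, which lies between $\frac12\P(S_n>0)$ and $\P(S_n>0)$. Thus Theorem~\ref{thm:main}(c) contains \eqref{eqn:Spitzer}. It is not a new proof, since we use \eqref{eqn:Spitzer} in Section~\ref{sec:variance}.
\end{example}

\begin{example}[simple random walk]
Let $Y$ be uniform on $\{-1,1\}$. Let $X$ have mean zero and variance one, with $\E[X^2;|X|>t]$ of order $(\log t)^{-\gamma}$ for some $\gamma>0$. The two walks obey the same central limit theorem and the same law of the iterated logarithm. By Theorem~\ref{thm:test}, each can be made to eventually dominate the other if $\gamma>1/2$, and neither can if $\gamma\le1/2$.
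\end{example}

\begin{example}[domination at one time]
It can happen that $S_m\lest T_m$ for some $m>1$ although $X\lest Y$ fails; see \cite{AubrunNechita}. Coupling consecutive blocks of $m$ steps and applying Theorem~\ref{thm:interp} with $t_j=jm$ shows that $\mu\preceq\nu$ in this case, however heavy the tails are.
\end{example}

\begin{example}[rates in limit theorems]
Let $d_n:=\sup_x(\P(S_n>x)-\P(T_n>x))$. Some coupling has $\P(S_n>T_n)=d_n$ \cite{Strassen}, so \eqref{eqn:h-upper} and \eqref{eqn:h-lower} below give $d_n^2/2\le h_n\le d_n$. Suppose that the two walks, identically centered and scaled, converge to the same law at rate $O((\log n)^{-\gamma})$ in Kolmogorov distance, with $\gamma>2$. Then Theorem~\ref{thm:main}(b) gives both $\mu\preceq\nu$ and $\nu\preceq\mu$. This applies to stable limits of every index.
\end{example}

\section{Proof of the Results for Arbitrary Walks}\label{sec:general}

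We collect some tools (Subsection~\ref{subsec:tools}), prove the necessity statements (Subsection~\ref{subsec:nec}), prove Theorem~\ref{thm:interp} (Subsection~\ref{subsec:interp}), and deduce the sufficiency statements (Subsection~\ref{subsec:suff}). In this section $C$ denotes an absolute constant, which may change from line to line.

\subsection{Preliminaries}\label{subsec:tools}

Recall that $H$ is a metric which does not increase under measurable maps, that $H^2$ is subadditive over products, and that the total variation distance lies between $H^2$ and $\sqrt2H$. We also use Kakutani's theorem \cite{Kakutani}: if the numbers $H^2(\alpha_k,\beta_k)$ are summable and all less than one, then $\bigotimes\alpha_k$ and $\bigotimes\beta_k$ are not mutually singular. If in addition $\alpha_k\ll\beta_k$ for all $k$, then $\bigotimes\alpha_k\ll\bigotimes\beta_k$.

\begin{lemma}\label{lem:dual}
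We have $h(\alpha,\beta)=\min\{H^2(\beta',\beta):\alpha\lest\beta'\}$.
\end{lemma}

\begin{proof}
Put $\Lambda(\beta',f):=\frac12\int e^{-f}\diff\beta'+\frac12\int e^f\diff\beta$. Pointwise optimization and approximation give $\inf_f\Lambda(\beta',f)=1-H^2(\beta',\beta)$, whether $f$ ranges over bounded Borel or bounded continuous functions. If $\alpha\lest\beta'$ and $f$ is non-decreasing, then $\Lambda(\alpha,f)\ge\Lambda(\beta',f)$. Hence $h(\alpha,\beta)\le H^2(\beta',\beta)$.

For the converse, work on the compact cube $[-\infty,\infty]^d$. The laws $\beta'$ on the cube with $\alpha\lest\beta'$ form a weakly compact convex set. For continuous $f$, the function $\Lambda$ is affine and continuous in $\beta'$ and convex in $f$, so the minimax theorem gives
\[
\max_{\beta'}\inf_f\Lambda(\beta',f)=\inf_f\max_{\beta'}\Lambda(\beta',f).
\]
Given $f$, the function $f_*(x):=\min_{y\ge x}f(y)$ is continuous, non-decreasing, and at most $f$. Pushing $\alpha$ forward by a measurable choice of minimizer gives a $\beta'$ with $\Lambda(\beta',f)\ge\Lambda(\alpha,f_*)\ge1-h(\alpha,\beta)$. Thus there are random vectors $Z\le Z'$ in the cube such that $Z$ has law $\alpha$ and the law $\beta'$ of $Z'$ satisfies $H^2(\beta',\beta)\le h(\alpha,\beta)$. Finally, replace $Z'$ by $Z$ whenever it has an infinite coordinate. This only adds mass to $\beta'$ on $\R^d$, so it does not increase $H(\beta',\beta)$.
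\end{proof}

We record three consequences. First, $h$ is subadditive under convolution:
\begin{equation}\label{eqn:h-subadd}
h(\alpha_1*\alpha_2,\beta_1*\beta_2)\le h(\alpha_1,\beta_1)+h(\alpha_2,\beta_2).
\end{equation}
Second, for real random variables $Z,Z'$ on a common space, taking $\beta'$ to be the law of $\max(Z,Z')$ gives
\begin{equation}\label{eqn:h-upper}
h(Z,Z')\le\P(Z>Z').
\end{equation}
Third, every increasing Borel set $A\subseteq\R^d$ satisfies
\begin{equation}\label{eqn:h-lower}
\alpha(A)-\beta(A)\le\sqrt{2h(\alpha,\beta)},\qquad \beta(A^c)\le2\alpha(A^c)+4h(\alpha,\beta).
\end{equation}
Indeed, $\alpha(A)\le\beta'(A)$, while both $|\beta'(A)-\beta(A)|$ and $|\beta'(A^c)^{1/2}-\beta(A^c)^{1/2}|$ are at most $\sqrt2H(\beta',\beta)$.

The next lemma allows absolutely continuous changes of the marginals. Call a Borel set $R\subseteq\R^\N\times\R^\N$ a \textit{tail relation} if membership in $R$ is unaffected by changing finitely many coordinates of either path. By the Hewitt--Savage law, a random walk has trivial tail $\sigma$-algebra, and hence so does any subsequence of it.

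\begin{lemma}\label{lem:glue}
Let $R$ be a tail relation and let $\alpha,\beta$ be tail-trivial laws on $\R^\N$. If some probability measure on $R$ has marginals $\alpha'\ll\alpha$ and $\beta'\ll\beta$, then some coupling of $\alpha$ and $\beta$ is concentrated on $R$. The same holds if some probability measure on $R$ has first marginal $\alpha$ and a second marginal which is not singular to $\beta$.
\end{lemma}

\begin{proof}
Tail triviality implies that $\alpha'$ and $\alpha$ agree on tail events. By \cite{Goldstein} they can be coupled to be eventually equal, and likewise for $\beta'$ and $\beta$. Glue these two couplings to the given measure. The second assertion reduces to the first after conditioning on a set which carries the absolutely continuous part of the second marginal.
\end{proof}

Gluing also shows that $\preceq$ is transitive on laws. Our last tool raises a walk by a prescribed amount at small Hellinger cost.

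\begin{lemma}\label{lem:tilt}
Let $Z_1,\ldots,Z_n$ be i.i.d., let $\phi:\R\to\R$ be bounded, non-decreasing, and $1$-Lipschitz, and put $\xi:=\phi-\E\phi(Z_1)$. Suppose that $|\xi|\le a$ and $\sigma^2:=\E\xi(Z_1)^2>0$. For each $0\le g\le n\sigma^2/(2a)$ there are $\tilde Z_i\ge Z_i$ such that the law of $\tilde Z$ is absolutely continuous with respect to that of $Z$, and
\[
H^2(\tilde Z,Z)\le\frac{2g^2}{n\sigma^2},\qquad
\P\Big(\sum_{i=1}^n(\tilde Z_i-Z_i)<g\Big)\le e^{-g/(8a)}.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon:=2g/(n\sigma^2)\le1/a$, and let $\tilde Z_i$ have density $1+\varepsilon\xi$ with respect to the law of $Z_i$. This density is non-decreasing, so independent quantile couplings give $\tilde Z_i\ge Z_i$. Each coordinate contributes at most $\varepsilon^2\sigma^2/2$ to $H^2$. The variables $\phi(\tilde Z_i)-\phi(Z_i)\le\tilde Z_i-Z_i$ are independent and lie in $[0,2a]$, and their sum has mean $n\varepsilon\sigma^2=2g$. The last estimate is then Chernoff's bound.
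\end{proof}

\subsection{Summing monotone tests}\label{subsec:nec}

Let $m\le n$. Let $U$ be a bounded function of $X_1,\ldots,X_m$, and let $V$ be a bounded function of $(S_i)_{i\ge n}$. Then
\begin{equation}\label{eqn:corr}
|\Cov(U,V)|\le\sqrt{2m/n}\,\sqrt{\Var U\,\Var V}.
\end{equation}
To see this, evaluate $U$ on $\lfloor n/m\rfloor\ge n/(2m)$ disjoint groups among the first $n$ steps. These copies are independent, and by exchangeability they all have the same covariance with $V$. Now apply Cauchy--Schwarz to their average.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and of necessity in Theorem~\ref{thm:window}]
Given $\alpha,\beta$, choose $f$ in \eqref{eqn:h} achieving at least half the supremum, and let $u:=\tanh(f/2)$. Since $e^{\pm f}\ge1\pm2u+u^2$, the non-decreasing function $u$ satisfies
\begin{equation}\label{eqn:weak-test}
\delta:=\int u\diff\alpha-\int u\diff\beta\ge\frac{h(\alpha,\beta)}2,\qquad
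\int u^2\diff\alpha+\int u^2\diff\beta\le2\delta.
\end{equation}

Suppose that $\sum h_n/n=\infty$. Take $u_n,\delta_n$ as in \eqref{eqn:weak-test} for the laws of $S_n,T_n$, and define
\[
\Psi(x):=\sum_{n=n_0}^{n_1}\frac{u_n(x_n)}n,\qquad
M:=\E\Psi(S)-\E\Psi(T)=\sum_{n=n_0}^{n_1}\frac{\delta_n}n.
\]
By \eqref{eqn:corr} and the inequality $2\sqrt{\delta_m\delta_n}\le\delta_m+\delta_n$, both $\Psi(S)$ and $\Psi(T)$ have variance at most
\[
C\sum_{n=n_0}^{n_1}\frac{\delta_n}n\sum_{m\ge1}\frac1m\sqrt{\frac{\min(m,n)}{\max(m,n)}}\le CM.
\]
Under any coupling, monotonicity of $\Psi$ and Chebyshev's inequality therefore give
\[
\P(S_n\le T_n\text{ for all }n\ge n_0)\le\P(\Psi(S)\le\Psi(T))\le C/M.
\]
As $n_1\to\infty$ we have $M\to\infty$. So the left side vanishes for every $n_0$, and $\mu\preceq\nu$ fails.

If $\sum w_k=\infty$, take $u_k,\delta_k$ as in \eqref{eqn:weak-test} for the window $J_k$, and let $\Psi:=\sum_{k=k_0}^{k_1}u_k$. By \eqref{eqn:corr}, the correlation of $u_k$ and $u_l$ under either law is at most $C2^{-|k-l|}$. The variances are again at most $C\sum\delta_k$, and the same argument applies.
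\end{proof}

\subsection{Interpolation}\label{subsec:interp}

The following lemma lifts a walk above its own local maxima, measured relative to a suitable slope, on one dyadic scale. Its constants do not depend on the law of $X$.

\begin{lemma}\label{lem:block}
There is an absolute constant $\theta_*>0$ with the following property. Let $n=2^k$, and let $N$ be an integer such that $\theta:=N/n$ satisfies $n^{-1/3}\le\theta\le\theta_*$. Then there are $b\in\R$ and a coupling of $(X_i)_{n/4<i\le4n}$ with a vector $(\tilde X_i)_{n/4<i\le4n}$ such that the partial sums $S,\tilde S$, started from zero at time $n/4$, satisfy:
\begin{itemize}
\item[(a)] $H^2(\tilde S,S)\le C\theta\log^2(1/\theta)$,
\item[(b)] $\tilde S_m\ge S_m$ for all $m$, and
\item[(c)] with probability at least $1-C\theta$,
\begin{equation}\label{eqn:envelope}
\tilde S_m\ge S_{m'}+b(m-m')\quad\text{whenever }m\in I_k\text{ and }|m'-m|\le N.
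\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $F^{-1}$ be the quantile function of $X$, and put $q:=(1-e^{-2/N})/2$, so that $1/(3N)\le q\le1/N$. Set $x_-:=F^{-1}(q)$ and $x_+:=F^{-1}(1-q)$, and define
\[
\phi(x):=\min(\max(x,x_-),x_+),\qquad b:=\E\phi(X),\qquad \xi:=\phi-b.
\]
Let $\sigma^2:=\E\xi(X)^2$ and $a:=\sigma/\sqrt q$. Since $\phi(X)$ takes each of the values $x_\pm$ with probability at least $q$, we have $|\xi|\le a$. Finally, put $\ell:=4\log(1/\theta)$.

\emph{Step 1: moving the large jumps.} We generate the steps with indices in $(n/2,4n]$ as follows. Take independent Poisson processes $\Pi^+,\Pi^-$ of rate $1/N$ on the real interval $(n/2,4n]$, with an independent uniform mark in $(0,1)$ at each point. Independently, take an i.i.d.\ list of values $F^{-1}(U)$ with $U$ uniform on $(q,1-q)$. If the cell $(i-1,i]$ contains a point, let $u$ be the mark of its first point. Set $X_i:=F^{-1}(1-qu)$ if that point is in $\Pi^+$, and $X_i:=F^{-1}(qu)$ if it is in $\Pi^-$. Fill the empty cells from the list, in order. The resulting steps are i.i.d.\ with the law of $X$.

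Define increasing bijections $\psi^\pm$ of $[n/2,4n]$ by
\[
\psi^+(t):=t-N\ \text{ on }[n+N,2n+N],\qquad \psi^-(t):=t+N\ \text{ on }[n-N,2n-N],
\]
extended affinely so as to fix both endpoints. Move the points of $\Pi^\pm$ by $\psi^\pm$, keeping the marks and the list, and let $X_i'$ be the steps produced by the same rule. The moved processes are independent and Poisson, with intensities $(1+O(\theta))/N$. Poisson processes with intensities $\lambda,\lambda'$ have $H^2\le\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2$, so
\begin{equation}\label{eqn:move-cost}
H^2\big((X_i'),(X_i)\big)\le Cn\theta^2/N=C\theta.
\end{equation}

\emph{Step 2: comparing the paths.} Decompose
\[
\sum_{n/2<i\le m}(X_i-b)=M_m+P_m-Q_m,
\]
where $M,P,Q$ are the partial sums of $\xi(X_i)$, $(X_i-x_+)^+$, and $(x_--X_i)^+$, respectively. Define $M',P',Q'$ from $X'$ in the same way. Let $\mathcal G$ be the event that:
\begin{itemize}
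\item no cell contains two points, either before or after the move;
\item no interval of length $2N$ contains more than $\ell$ points of $\Pi^+\cup\Pi^-$;
\item $|M_m-M_{m'}|\le\ell a$ whenever $|m-m'|\le N$.
\end{itemize}
The first condition fails with probability at most $Cn/N^2\le C\theta$. The second fails with probability at most $Ce^{-\ell}/\theta$, by a union bound over $O(1/\theta)$ intervals of length $3N$. The third is automatic if $a=0$. Otherwise $\E e^{\pm\xi(X)/a}\le1+q\le e^{1/N}$. Doob's inequality, applied on $O(1/\theta)$ intervals of length $2N$, then bounds its failure probability by $Ce^{-\ell/2}/\theta$. Hence $\P(\mathcal G^c)\le C\theta$.

On $\mathcal G$, the upward excesses have moved earlier and the downward excesses have moved later. Thus $P'_m\ge P_m$ and $Q'_m\le Q_m$ for all $m$, and
\[
P'_m=P_{m+N},\qquad Q'_m=Q_{m-N}\qquad\text{for }m\in I_k.
\]
At most $\ell$ points cross any given time $m$. Each crossing adds or removes one term $x_\pm-b$ in $M_m$, and changes by one the number of list entries used. Therefore $|M'_m-M_m|\le2\ell a$. It follows that on $\mathcal G$,
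\begin{equation}\label{eqn:deficit}
M'_m+P'_m-Q'_m\ge M_{m'}+P_{m'}-Q_{m'}-3\ell a
\end{equation}
holds for every $m$ when $m'=m$, and for $m\in I_k$ whenever $|m'-m|\le N$.

\emph{Step 3: covering the deficit.} If $a=0$, leave the steps in $(n/4,n/2]$ unchanged. Otherwise apply Lemma~\ref{lem:tilt} to them with $g:=3\ell a$, independently of Step 1. Its hypothesis reads $24\ell\le nq$, which holds if $\theta_*$ is small. The cost in $H^2$ is at most $72\ell^2/(nq)\le C\theta\ell^2$, and the gain falls short of $g$ with probability at most $e^{-3\ell/8}\le\theta$.

Let $\tilde X$ consist of these raised steps followed by $X'$. If $\mathcal G$ occurs and the gain is at least $3\ell a$, then \eqref{eqn:deficit} gives (b) and \eqref{eqn:envelope}. On the remaining event, which has probability at most $C\theta$, redefine $\tilde X:=X$. Then (b) always holds, and (a) follows from \eqref{eqn:move-cost} and the triangle inequality for $H$.
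\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
Put $N_k:=\lceil2^k\max(\theta_k,2^{-k/3})\rceil$. For large $k$, Lemma~\ref{lem:block} applies with $N=N_k$ and gives a slope $b_k$. The error bounds in (a) and (c) are summable in $k$.

For $\rho\in\{0,1,2,3\}$, let $R_\rho$ be the tail relation consisting of the pairs $(x,y)$ such that $x\preceq y$ and, for all large $k\equiv\rho\pmod4$,
\begin{equation}\label{eqn:envelope2}
y_m\ge x_{m'}+b_k(m-m')\quad\text{whenever }m\in I_k\text{ and }|m'-m|\le N_k.
\end{equation}
The ranges $(2^{k-2},2^{k+2}]$ with $k\equiv\rho$ are disjoint. Apply Lemma~\ref{lem:block} independently on these ranges for all large $k$, leaving the other steps unchanged. By (b), (c), and Borel--Cantelli, the resulting pair of paths lies in $R_\rho$ almost surely. By (a) and Kakutani's theorem, the law of the second path is not singular to $\mu$. So Lemma~\ref{lem:glue} gives a coupling of $\mu$ with itself on $R_\rho$.

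Gluing these four couplings yields copies $S^0,\ldots,S^4$ of $S$ with $(S^\rho,S^{\rho+1})\in R_\rho$. Since $S^0\preceq\cdots\preceq S^4$, the pair $(x,y)=(S^0,S^4)$ satisfies \eqref{eqn:envelope2} for all large $k$.

Write $\bar x$ for the linear interpolation of a path $x$ between the times $t_j$, and $\bar\mu,\bar\nu$ for the laws of $\bar S,\bar T$. For $m\in[t_j,t_{j+1}]$, average \eqref{eqn:envelope2} over $m'\in\{t_j,t_{j+1}\}$ with the interpolation weights. The terms involving $b_k$ cancel, leaving $S^4_m\ge\bar S^0_m$ for all large $m$. Thus $\bar\mu\preceq\mu$.

This conclusion holds for every random walk. Applying it to $-S$ and to $T$ gives $\mu\preceq\bar\mu$ and $\bar\nu\preceq\nu$. The hypothesis of the theorem gives $\bar\mu\preceq\bar\nu$, and we conclude by transitivity.
\end{proof}

\subsection{Construction of the couplings}\label{subsec:suff}

Suppose that times $t_1<t_2<\cdots$ are divided into consecutive finite groups. For the $i$th group, consider the vector of displacements of the walk at these times, measured from the last time of the preceding group (from time zero if $i=1$). Let $\alpha_i$ and $\beta_i$ be its laws for $S$ and $T$. We claim that if
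\begin{equation}\label{eqn:groups}
h(\alpha_i,\beta_i)<1\text{ for all }i\qquad\text{and}\qquad\sum_ih(\alpha_i,\beta_i)<\infty,
\end{equation}
then the walks can be coupled so that $S_{t_j}\le T_{t_j}$ eventually.

Indeed, take the optimal $\beta_i'$ from Lemma~\ref{lem:dual}, and concatenate independent monotone couplings of $\alpha_i$ with $\beta'_i$. This places $(S_{t_j})$ below a sequence whose law, by Kakutani's theorem, is not singular to that of $(T_{t_j})$. Lemma~\ref{lem:glue} proves the claim. It remains to choose times satisfying both \eqref{eqn:groups} and the condition of Theorem~\ref{thm:interp}.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:window}]
Choose $k_0$ with $w_k<1$ for all $k\ge k_0$. Take as groups the set $\{r_{k_0}\}$ and the integer intervals $[r_k+r_{k-1},r_{k+1}]$ for $k\ge k_0$. The displacements in the group indexed by $k$ are distributed as the walk at a subset of $J_k$. By \eqref{eqn:h}, deleting coordinates does not increase $h$, so \eqref{eqn:groups} holds.

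Apart from the initial one, the only gaps of length greater than one are $[r_k,r_k+r_{k-1}]$. Such a gap meets two of the sets $I_l$, and for these $\theta_l\le4^{1-k}$. For all other large $l$ we have $\theta_l=2^{-l}$. So Theorem~\ref{thm:interp} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $j\ge1$, choose $n_j\in I_{j-1}$ minimizing $h_n$, and put $\eta_j:=\max(h_{n_j},2^{-j})$. Then $\sum_j\eta_j^p<\infty$. Let $j(k)$ be the least $j$ with $2^{j-k}\ge\sqrt{\eta_j}$, and put $\vartheta_k:=2^{j(k)-k}$. We have $j(k)\le k$, and $j(k)$ is non-decreasing and unbounded. For large $k$, minimality gives
\[
\sqrt{\eta_{j(k)}}\le\vartheta_k<2\sqrt{\eta_{j(k)-1}}.
\]
The numbers $\vartheta_k$ with a given value of $j(k)$ are distinct powers of two. Summing these geometric series shows that $\sum_k\vartheta_k^{2p}<\infty$.

Let $t_1:=n_j$ for a large $j$, and set $t_{i+1}:=t_i+n_{j(k)}$ when $t_i\in I_k$. Take each time as its own group. At most $3/\vartheta_k$ of the $t_i$ lie in $I_k$, and the steps from them contribute at most $3\eta_{j(k)}/\vartheta_k\le3\vartheta_k$ to the sum in \eqref{eqn:groups}. Thus \eqref{eqn:groups} holds if $t_1$ is large enough. For large $k$, every gap meeting $I_k$ has length at most $2^{j(k)}$, so $\theta_k\le\vartheta_k$. Theorem~\ref{thm:interp} applies with $\kappa=2p$.
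\end{proof}

\section{Proof of the Results for Finite Variance}\label{sec:variance}

We first show that \eqref{eqn:test} produces a coupling (Subsection~\ref{subsec:gauss}). We then show that convergence of $\sum h_n/n$ forces either \eqref{eqn:test} or a strict ordering of the speeds (Subsection~\ref{subsec:series}). Together with Theorem~\ref{thm:main}(a), this proves Theorem~\ref{thm:main}(c) and Theorem~\ref{thm:test}. Constants may now depend on the step laws.

\subsection{A one-sided invariance principle}\label{subsec:gauss}

We use the following theorem of Sakhanenko \cite{Sakhanenko}. Independent centered variables $Z_1,\ldots,Z_n$ with finite third moments can be coupled with independent centered Gaussians $Z'_1,\ldots,Z'_n$ of the same variances so that
\begin{equation}\label{eqn:Sakhanenko}
\E\max_{m\le n}\Big|\sum_{i\le m}(Z_i-Z'_i)\Big|^3\le C\sum_{i\le n}\E|Z_i|^3,
\end{equation}
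where $C$ is absolute.

\begin{proposition}\label{prop:gauss}
Suppose that $\E X=0$ and $\E X^2=1$, and let $s_k\in[1/2,1]$ satisfy $\sum_k(s_k^2-v_X(2^{k/2}))^2<\infty$. Let $\Gamma$ be the law of the walk with independent centered Gaussian steps, of variance $s_k^2$ on $I_k$ and variance one at time $1$. Then $\mu\preceq\Gamma$.
\end{proposition}

\begin{proof}
We make the even steps Gaussian first, and then the odd steps. In each stage, call the steps being replaced \textit{active} and the others \textit{passive}. All three processes involved are tail-trivial. Indeed, the Gaussian parts are Brownian motions sampled at deterministic times tending to infinity, and a sum of two independent tail-trivial processes is tail-trivial. By Lemma~\ref{lem:glue}, it suffices in each stage to eventually dominate the old process by one whose law is absolutely continuous with respect to that of the new process.

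\emph{Step 1: separating rare steps.} Let $X^*$ be the non-increasing rearrangement of $|X|$ on $(0,1)$, and set
\[
\gamma_k:=2^{k/2}\int_0^{2^{-k}}X^*,\qquad
\delta_k:=\Big(2^{-k/2}\int_{2^{-k}}^1(X^*)^3\Big)^{1/3}.
\]
The sequence $q_j:=2^{-j/2}X^*(2^{-j})$ is square-summable because $\E X^2<\infty$. Splitting the integrals dyadically gives
\[
\gamma_k\le\sum_{j>k}2^{(k-j)/2}q_j,\qquad\delta_k\le\sum_{1\le j\le k}2^{(j-k)/6}q_j.
\]
So $(\gamma_k)$ and $(\delta_k)$ are square-summable as well.

Write the law of $X$ as $(1-2^{-k})F_k+2^{-k}F'_k$, where $F_k'$ accounts for the fraction $2^{-k}$ of outcomes with largest absolute value (splitting an atom if necessary). For $k\ge3$ and active $i\in I_k$, take independent $\zeta_i\sim F_k$, $\zeta_i'\sim F'_k$, and $\chi_i\sim\mathrm{Bernoulli}(2^{-k})$. Realize the step as
\[
X_i:=(1-\chi_i)\zeta_i+\chi_i\zeta'_i\le\zeta_i+2\chi_i|\zeta_i'|.
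\]
Since $X$ is centered, $|\E\zeta_i|\le2^{1-k/2}\gamma_k$. Since $X^*(2^{-k})\le2^{k/2}$, we also have
\[
0\le v_X(2^{k/2})-\int_{2^{-k}}^1(X^*)^2\le\gamma_k.
\]
The integral here differs from $\Var\zeta_i$ by $O(2^{-k})$. Hence $\varepsilon_k:=|\sqrt{\Var\zeta_i}-s_k|$ is square-summable.

Use \eqref{eqn:Sakhanenko} on each $I_k$ to couple the $\zeta_i$ with independent standard Gaussians $W_i$. Do this independently for different $k$, and independently of all $(\chi_i,\zeta_i')$. With sums restricted to active indices in $I_k$, put
\[
U_k:=2^{-k/2}\max_m\Big|\sum_{i\le m}(\zeta_i-s_kW_i)\Big|,\qquad
V_k:=2^{1-k/2}\sum_i\chi_i|\zeta_i'|.
\]
Within $I_k$, the active partial sums of the $X_i$ exceed those of the $s_kW_i$ by at most $2^{k/2}(U_k+V_k)$. Choose the finitely many earlier Gaussian steps independently of everything else.

By \eqref{eqn:Sakhanenko} and Doob's inequality, $(\E U_k^2)^{1/2}\le C(\delta_k+\gamma_k+\varepsilon_k)$. Therefore
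\begin{equation}\label{eqn:U}
\sum_kU_k^2<\infty\quad\text{almost surely.}
\end{equation}
Next, $\E V_k=\gamma_k$. Exactly $m$ of the $\chi_i$ in $I_k$ equal one with probability at most $1/m!$. In that case $V_k>1$ requires one of the corresponding $|\zeta_i'|$ to exceed $2^{k/2}/(2m)$. Consequently
\begin{equation}\label{eqn:V}
\sum_k\P(V_k>1)\le\sum_{m\ge1}\frac m{m!}\sum_k2^k\P(4m^2X^2>2^k)\le\sum_{m\ge1}\frac{8m^3}{m!}<\infty.
\end{equation}

\emph{Step 2: absorbing $V$ into the active steps.} Put $\hat V_k:=\min(V_k,1)$. Raise each of the $2^{k-2}$ active Gaussian steps in $I_{k-1}$ by $2^{2-k/2}\hat V_k$, for a total gain of $2^{k/2}\hat V_k$. This shift is independent of the Gaussians. So the raised vector has a density with respect to the original Gaussian vector, and the second moment of that density is
\[
\E\exp\big(4\hat V_k\hat V_k'/s_{k-1}^2\big)\le1+e^{16}\gamma_k^2,
\]
where $\hat V_k'$ is an independent copy of $\hat V_k$. Its cost in $H^2$ is therefore at most $C\gamma_k^2$. The raised vectors are independent for different $k$. By Kakutani's theorem, the law of the whole raised active sequence is absolutely continuous with respect to the Gaussian one.

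\emph{Step 3: absorbing $U$ into the passive steps.} Condition on all the variables used for the active steps. Apply Lemma~\ref{lem:tilt} to the passive steps in $I_{k-1}$, independently for different $k$, with
\[
g:=2^{k/2}(U_k+1/k).
\]
Take $\phi$ to be truncation to a fixed large interval. Then $a$ is bounded and $\sigma$ is bounded away from zero, whether the passive steps are copies of $X$ or are already Gaussian. By \eqref{eqn:U}, the hypothesis of the lemma holds for all large $k$; for other $k$ we change nothing.

The costs in $H^2$ are at most $C(U_k+1/k)^2$, so they are summable. Thus the conditional law of the raised passive sequence is absolutely continuous with respect to its original law. The failure probabilities are also summable, so the gain is at least $g$ for all large $k$.

By Steps 2 and 3, the process built from all the raised steps has an absolutely continuous law, as required. By \eqref{eqn:V}, almost surely $\hat V_k=V_k$ for all large $k$. For these $k$, the gains collected in $I_{k-1}$ exceed the greatest possible loss in $I_k$ by at least $2^{k/2}/k$. This surplus eventually outweighs the finitely many exceptional blocks, so the raised process eventually dominates the old one.
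\end{proof}

Now suppose that \eqref{eqn:test} holds in the setting of Theorem~\ref{thm:test}. Then the variances are equal and finite. If they vanish there is nothing to prove, so we rescale them to one. The functions $v_X,v_Y$ are monotone and bounded, so the oscillations of $v_X-v_Y$ on the intervals $[2^{k/2},2^{(k+1)/2}]$ are summable. Hence \eqref{eqn:test} is equivalent to each of
\begin{equation}\label{eqn:test-sums}
\sum_k(v_X-v_Y)^2(2^{k/2})<\infty,\qquad\sum_n\frac{(v_X-v_Y)^2(\sqrt n)}n<\infty.
\end{equation}
Take $s_k^2:=\max(v_X(2^{k/2}),1/4)$. Proposition~\ref{prop:gauss} applies to both $X$ and $-Y$. Since $\Gamma$ is symmetric, we obtain $\mu\preceq\Gamma\preceq\nu$.

\subsection{Evaluation of the series}\label{subsec:series}

Suppose that $\sum h_n/n<\infty$ and that one of the variances is finite. Replacing $(X,Y)$ by $(-Y,-X)$, or subtracting a constant from both, affects neither $h_n$ nor the relation $\mu\preceq\nu$. So we may assume that $\E X=0$ and $v:=\E X^2<\infty$. By \eqref{eqn:h-lower} and Chebyshev's inequality,
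\begin{equation}\label{eqn:lower-tail}
\P(T_n<-x)\le2vn/x^2+4h_n\qquad\text{for }x>0.
\end{equation}

\emph{The mean of $Y$.} Taking $x=\varepsilon n$ and applying \eqref{eqn:Spitzer} to $-T_n-\varepsilon n$ gives $\liminf T_n/n\ge0$ almost surely. Kesten's theorem \cite{Kesten} (see also \cite{Erickson}) states that if $\E|Y|=\infty$, then either $T_n/n\to\infty$ or $\liminf T_n/n=-\infty$ almost surely. Together with the strong law, this leaves two cases. Either $T_n/n$ has a limit in $(0,\infty]$, and then every coupling gives eventual domination, or $\E Y=0$. We assume the latter from now on, and derive \eqref{eqn:test}.

\emph{The variance of $Y$.} Suppose that $\E Y^2=\infty$. Esseen's concentration inequality \cite{Esseen} gives
\[
\P(|T_n|\le x)\le Cx\big(n\,\E\min((Y_1-Y_2)^2,x^2)\big)^{-1/2},
\]
so $\P(|T_n|\le\lambda\sqrt n)\to0$ for every $\lambda>0$. Put $n_k:=5^kn_0$ and $x_k:=3^k\lambda\sqrt{n_0}$, and define
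\[
e_k:=\P(T_{n_k}<-x_k),\qquad p_k:=\P(T_{n_k}<x_k).
\]
By \eqref{eqn:h-subadd} we have $h_n\le h_m+h_{n-m}$. Averaging over $n/3\le m\le2n/3$ shows that $\sum_kh_{n_k}\le C\sum_{m\ge n_0/3}h_m/m$ for large $n_0$. In view of \eqref{eqn:lower-tail}, we can therefore choose $\lambda$ and then $n_0$ so that $\sum_ke_k\le1/200$ and $p_0\le1/20$.

If five numbers are all at least $-x_k$, and four of them are at least $x_k$, then their sum is at least $x_{k+1}$. Hence
\[
p_{k+1}\le5e_k+10p_k^2.
\]
Inductively $p_k\le1/20$, so $p_{k+1}\le5e_k+p_k/2$ and $\sum p_k<\infty$. For $2n_k<n\le10n_k$, another use of \eqref{eqn:lower-tail} gives
\[
\P(T_n<0)\le p_k+\P(T_{n-n_k}<-x_k)\le p_k+C(5/9)^k+4h_{n-n_k}.
\]
Thus $\sum\P(T_n<0)/n<\infty$, and $T_n\ge0$ eventually by \eqref{eqn:Spitzer}. This is impossible, because a non-degenerate centered walk oscillates. So $\E Y^2<\infty$.

\emph{The integral test.} Let $d_n:=\sup_x(\P(S_n>x)-\P(T_n>x))$. By \eqref{eqn:h-lower}, $\sum d_n^2/n<\infty$. The central limit theorem then forces the variances to be equal, and as before we may take them to be one.

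Let $\Phi$ be the standard normal distribution function. Truncating the steps at $\sqrt n$ and applying the Berry--Esseen theorem, as in \cite{FKK}, gives for large $n$
\[
\sup_x\left|\P(S_n\le x\sqrt n)-\Phi\Big(\frac{x}{v_X(\sqrt n)^{1/2}}\Big)\right|
\le C\,\E\min\Big(\frac{|X|^3}{\sqrt n},\sqrt n|X|\Big)=:e_n(X).
\]
The second term in the minimum accounts for both the probability of truncation and the resulting change of mean. The numbers $e_n(X)$ are bounded, and $\sum e_n(X)/n\le C\E X^2$ by Tonelli's theorem. The same holds for $Y$. Comparing the two approximations at $x=1$ and $x=-1$ gives
\[
|v_X(\sqrt n)-v_Y(\sqrt n)|\le C\big(d_n+e_n(X)+e_n(Y)\big)
\]
for large $n$. So the second series in \eqref{eqn:test-sums} converges, and \eqref{eqn:test} holds. This completes the proofs of Theorem~\ref{thm:main}(c) and Theorem~\ref{thm:test}.

\section{Proof of the Negative Part of Theorem~\ref{thm:main}}\label{sec:counter}

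We construct walks with $\sum h_n/n<\infty$ and $\sum w_k=\infty$. By Theorem~\ref{thm:window}, they cannot be coupled to satisfy eventual domination.

The idea is to give $T$ a slight disadvantage in its small jumps and a substantial advantage in its large upward jumps. Large jumps of opposite signs can cancel, and the position at a single time does not reveal whether this has happened. The advantage left over after a cancellation then masks the disadvantage. An increasing event of the whole path, however, can single out the case in which no large jump has occurred.

\begin{example}
For every sufficiently large $j$, put
\[
K:=j^{1/16},\qquad\eta:=K^{-8}=j^{-1/2},\qquad r:=r_j,\qquad L:=10K^2r.
\]
Let $a,b,c$ be independent Bernoulli$(1/r)$ variables, and let $a'$ be the product of $a$ with an independent Bernoulli$(1-\eta)$ variable. Define
\[
X^{(j)}:=a-K^2b+L(b-c),\qquad Y^{(j)}:=a'+L(b-c),
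\]
independently for different $j$. Our steps are $X:=\sum_j\ell_jX^{(j)}$ and $Y:=\sum_j\ell_jY^{(j)}$; almost surely only finitely many terms are nonzero. We choose $\ell_j>0$ recursively, so large that up to time $r_j$ the levels below $j$ contribute less than $\ell_j/4$ in absolute value to either walk.

At level $j$, let $A_n,B_n,C_n,D_n$ be the partial sums of $a,b,c,a-a'$, and put $Z_n:=B_n-C_n$. The corresponding walks are
\[
S^{(j)}_n=A_n-K^2B_n+LZ_n,\qquad T^{(j)}_n=A_n-D_n+LZ_n.
\]

First, we show that $\sum h_n/n<\infty$. The sums over finitely many levels converge in total variation, and \eqref{eqn:h} is lower semicontinuous for such convergence. So \eqref{eqn:h-subadd} gives $h_n\le\sum_jh_n^{(j)}$, where $h^{(j)}_n:=h(S_n^{(j)},T_n^{(j)})$. We estimate $h_n^{(j)}$ in three ranges.

For $n\le r/K$, use $S_n^{(j)}\le A_n+LZ_n$ and Lemma~\ref{lem:dual} to get
\[
h^{(j)}_n\le nH^2(a,a')\le n\eta^2/r.
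\]

For $r/K<n\le Kr$, condition on $(A_n,Z_n)$. We may couple the conditional laws of $B_n$ and $D_n$ in any way without altering the law of $S_n^{(j)}$ or that of $T_n^{(j)}$. Suppose that $A_n\le K^2$ and $Z_n\ge-K^2$. Then $D_n\ge1$ has conditional probability at most $\eta K^2=K^{-6}$. The event $B_n\ge1$ has conditional probability at least $K^{-6}$. This is clear if $Z_n>0$, and if $Z_n=-m\le0$ it follows for large $j$ from
\[
\frac{\P(B_n=1,\,C_n=m+1)}{\P(B_n=0,\,C_n=m)}=\frac{n(n-m)}{(m+1)(r-1)^2}\ge\frac1{2K^2(K^2+1)}.
\]
We can thus arrange that $D_n\ge1$ implies $B_n\ge1$. Since $D_n\le A_n\le K^2$, this gives $S_n^{(j)}\le T_n^{(j)}$. By \eqref{eqn:h-upper} and Chernoff's bound,
\[
h_n^{(j)}\le\P(A_n>K^2)+\P(C_n>K^2)\le2e^{-K}.
\]

For $n>Kr$, the original coupling gives
\[
h_n^{(j)}\le\P(D_n>B_n)\le\E e^{D_n-B_n}\le e^{-n/(2r)}.
\]
Altogether $\sum_nh^{(j)}_n/n\le j^{-17/16}+Ce^{-K/2}$, which is summable in $j$.

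Second, we show that $\sum w_j=\infty$. Observe a path during the times $[r_{j-1},r_j]$, and divide it by $\ell_j$. Let $\mathcal A_j$ be the event that either the first of these values outside $[-L/2,L/2]$ lies above this interval, or all the values lie inside it and the last exceeds $1/2$. This event is increasing.

Use the original coupling of $S$ and $T$. Discard the event that, by time $r_j$, a higher level jumps or $b$ and $c$ equal one at the same step. Discard also the event $B_{r_{j-1}}\ge1$. Together these have probability $O(4^{-j})$.

On what remains, both rescaled paths first leave $[-L/2,L/2]$ at the first observed time with $Z_n\ne0$, and they leave in the same direction. If there is no such time, then $B_r=0$. In that case $S\in\mathcal A_j$ exactly when $A_r\ge1$, and $T\in\mathcal A_j$ exactly when $A_r-D_r\ge1$. Therefore
\begin{align*}
\mu(\mathcal A_j)-\nu(\mathcal A_j)
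&\ge\P(B_r=C_r=0,\ A_r=D_r=1)-O(4^{-j})\\
&=(1-1/r)^{3r-1}\eta-O(4^{-j})\ \ge\ \eta/30
\end{align*}
for large $j$. By \eqref{eqn:h-lower}, we get $w_j\ge1/(1800j)$, and so $\sum_jw_j=\infty$.
\end{example}

\end{document}
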